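# Exponential Lower Bounds for Deciding the Fermat-Weber Problem by Radicals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two exact questions about $n$ points in the plane with real coordinates: whether their Fermat-Weber point lies above a given line, and whether its sum of distances is at most a given value. We show that, for $n$ divisible by 8, any finite set of sign tests that answers either question contains a test with $2^{\Omega(n)}$ root extractions or with algebraic degree $2^{\Omega(n)}$. The tests may use real constants, arbitrarily nested radicals, and roots of polynomials of bounded degree. The bound is unconditional, and optimal up to the constant in the exponent. Consequently, with these operations, every closed-form criterion has exponential length, no real RAM algorithm has both polynomial running time and polynomial degree, and every parallel algorithm takes $\Omega(n)$ steps.

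## 1 Introduction

For points $p_1,\ldots,p_n$ and $q$ in $\mathbb{R}^2$, write

$$\mathrm{w}(q)=\sum_{i=1}^n\|q-p_i\| .$$

A minimizer of $\mathrm{w}$ is called a *Fermat-Weber point*. We consider two decision problems whose inputs are real numbers.

**Side:** Is there a Fermat-Weber point strictly above the $x$-axis?

**Cost:** Given $t$, is $\min_q \mathrm{w}(q)\le t$?

The minimum is easy to approximate. Bose, Maheshwari and Morin [6] replace the Euclidean distance by a polyhedral one and run a prune-and-search algorithm, each round of which solves Side for the new distance. Cohen et al. [8] obtain high accuracy in nearly linear time in any dimension. The usual reason for settling for an approximation, given in [6] and elsewhere, is the theorem of Cockayne and Melzak [7] and Bajaj [1] that the Fermat-Weber point of five points need not be expressible by radicals.

That theorem concerns writing the point down, as do the Galois-theoretic bounds of Bannister et al. [2] for graph drawing. It gives no lower bound for a decision. For five points, Side and Cost take constant time by quantifier elimination. For $n$ points symmetric about the $x$-axis, the optimum can be compared with a vertical line by evaluating one derivative of $\mathrm{w}$, even when it is not expressible by radicals. One might therefore hope for a similarly short exact test in general.

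The classical degree argument does not rule this out. If only polynomials may be tested, some test must vanish on the boundary between the two answers, so a boundary of high degree forces a test of high degree. Cucker [9] uses this to bound parallel time. However, Nie, Parrilo and Sturmfels [15] show that the hypersurface $\mathrm{w}(q)=t$ already has degree $2^n$ in $t$, although it is tested with just $n$ square roots. The method of Ben-Or [5] allows square roots, but yields only the logarithm of a number of components. The recent superpolynomial bounds of Prunescu and Negulescu [18] for sums of complex square roots are for machines that make one test and extract no roots.

In this paper we prove that no short test exists. We allow sign tests on arbitrary real polynomials in the inputs and in nested roots. A root may be a radical of any index, or a zero of any polynomial of degree less than $r$. The *complexity* of a test is the larger of its number of roots and its algebraic degree; additions and multiplications are not counted. For all large $n$ divisible by 8, and $5\le r\le n^{1/4}$, every finite set of tests that decides Side or Cost contains one of complexity greater than

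$$2^{n/(150r)} .$$

For fixed $r$ this matches an upper bound of $2^{O(n)}$ that uses no roots at all. To our knowledge it is the first superpolynomial lower bound for these decisions in a model with square roots. It does not give a superpolynomial time bound for sequential algorithms of unrestricted degree, and it does not address bit complexity.

The proof constructs a family of instances whose answer changes across a hyperplane $y_0+\cdots+y_N=0$, where $N=\Omega(n/r)$. Symmetries that roots cannot break carry this hyperplane to all the hyperplanes $y_0\pm y_1\pm\cdots\pm y_N=0$. A correct test must then vanish over all of them. This is no contradiction yet, since the test has exponentially many branches and a different branch might vanish over each hyperplane. We exclude that possibility with an irreducibility theorem of Bertini type. Such theorems typically bound the dimension of the set of exceptional hyperplanes [17] or the number of reducible members of a pencil [20]. Ours depends only on the ramification *per branch*, which stays small when roots are nested.

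Section 2 defines the model and reviews the algebraic geometry that we need. Section 3 proves the irreducibility theorem, and Section 4 constructs the instances. Section 5 combines the two. Section 6 gives applications to formulas and algorithms, and Section 7 lists open problems.

## 2 Predicates and Covers

### 2.1 Predicates

Fix an integer $r\ge5$ and let $x$ be the list of inputs. A *predicate* consists of roots $\rho_1,\ldots,\rho_s$ and a real polynomial $P(x,\rho_1,\ldots,\rho_s)$. Each $\rho_i$ is the $j$th largest distinct real zero, for a prescribed $j$, of a polynomial

$$Z^e+P_1Z^{e-1}+\cdots+P_e,\qquad P_l\in\mathbb{R}[x,\rho_1,\ldots,\rho_{i-1}] . \tag{1}$$

We require that $e<r$, or that (1) is a *binomial*, meaning $P_1=\cdots=P_{e-1}=0$. The *outcome* of the predicate is the sign of $P$, or "undefined" if one of the zeros does not exist.

Give each input weight 1, and give $\rho_i$ weight $\deg\rho_i=\max_l(\deg P_l)/l$. Here the degree of a polynomial is the largest weight of one of its monomials, and constants have degree 0. The *degree* of the predicate is the largest degree of $P$ and of the coefficients in (1). This extends the usual degree of a geometric predicate [14]. The *complexity* of the predicate is the larger of $s$ and its degree. For example, comparing $\mathrm{w}(q)$ with $t$ takes $n$ roots and degree 2.

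A set of predicates *decides* a problem if their outcomes always determine the answer.

### 2.2 Covers

All varieties are complex, and "general" means outside a proper closed subvariety.

Let $F$ be an extension of $\mathbb{C}(z)=\mathbb{C}(z_1,\ldots,z_M)$ of finite degree $d$. Its *cover* $X_F\to\mathbb{P}^M$ is the normalization of $\mathbb{P}^M$ in $F$. By Bertini's theorems [13], the preimage of a general plane is irreducible, and the preimage $C_F$ of a general line is a smooth irreducible curve. If $e_P$ is the ramification index of $P\in C_F$ over that line, we define the *ramification rate*

$$\beta(F)=\frac1d\sum_{P\in C_F}(e_P-1) .$$

A hyperplane $H$ is *unramified* in $F$ if it is not contained in the branch locus. The components of its preimage then have degrees over $H$ that sum to $d$. They correspond to the extensions to $F$ of the valuation "order of vanishing along $H$". An unramified hyperplane is *inert* if there is only one component. It is *balanced* if the components can be divided into two groups, each of total degree at least $d/r$.

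A dominant map of irreducible varieties is *primitive* if its general fibre is irreducible. Equivalently, the function field of the target is algebraically closed in that of the source. Compositions of primitive maps are primitive. We also use the fact that a submersion into an irreducible variety has irreducible source if its general fibre is irreducible, since every component of the source dominates the target.

We write $\chi$ for the topological Euler characteristic. The following facts about surfaces are classical [3,11,13].

**Theorem 1** *Let $Y$ be a smooth projective surface with canonical class $K$.*

1. *(Hodge index theorem) If $L^2>0$, then $D^2L^2\le(DL)^2$ for every divisor $D$.*
2. *(From Noether's formula) $\chi(Y)+K^2\le12(1+h^0(K))$.*
3. *(Cone theorem) The closed cone of curves is generated by its part on which $K\ge0$ and by irreducible curves $\Gamma$ with $-3\le K\Gamma<0$. A divisor $D$ that is nonnegative on this cone has $D^2\ge0$.*
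4. *A reduced curve $C\subset Y$ with components $C_i$ has $\chi(C)\ge-C(C+K)+\sum_{i<j}C_iC_j$, with equality if $C$ is smooth.*

Part 4 follows from the adjunction formula $\chi(C)=-C(C+K)+\sum_P(2\delta_P-b_P+1)$. Here $b_P$ is the number of branches at $P$, and the delta invariants satisfy $\delta_P\ge b_P-1$ and $\sum_P\delta_P\ge\sum_{i<j}C_iC_j$.

## 3 An Euler Characteristic Based Irreducibility Theorem

In this section we show that a cover with a small ramification rate cannot be balanced over all the hyperplanes $y_0\pm y_1\pm\cdots\pm y_N=0$. We treat covers of the plane first and then reduce to that case.

### 3.1 Covers of the Plane

Let $X\to\mathbb{P}^2$ be a cover with degree $d$ and ramification rate $\beta$. Let $Y$ be the minimal resolution of $X$, let $\pi:Y\to\mathbb{P}^2$ be the induced map, and let $L$ be the pullback of a line. Then $L^2=d$, and $L\Gamma\ge0$ for every irreducible curve $\Gamma$. If $L\Gamma=0$, then $\pi$ contracts $\Gamma$, and $K\Gamma\ge0$ because the resolution is minimal.

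By the Hurwitz and adjunction formulas, the preimage of a general line has Euler characteristic

$$\chi_0=(2-\beta)d=-L(L+K),$$

so $KL=(\beta-3)d$. For any line $\ell$, define $\mathrm{jump}(\ell)=\chi(\pi^{-1}\ell)-\chi_0$.

**Lemma 2** *Let $\ell$ be an unramified line, and divide the components of its preimage in $X$ into two groups of total degrees $d_1,d_2\ge0$. Then $\mathrm{jump}(\ell)\ge d_1d_2/(2d)$.*

*Proof.* Write $\pi^*\ell=A_1+A_2+E$, where $A_1$ and $A_2$ are the strict transforms of the two groups and $E$ is effective and contracted by $\pi$. Then $LA_i=d_i$, and $A=A_1+A_2$ is reduced. Let $E_0$ be the reduced divisor underlying $E$, and let $E_1=E-E_0$.

The reduced curve $\pi^{-1}\ell=A+E_0$ has class $L-E_1$. Since $LE_1=0$ and $KE_1\ge0$, Theorem 1(4) gives

$$\mathrm{jump}(\ell)\ge-E_1^2+A_1A_2+AE_0 .$$

All three terms are nonnegative, the first by Theorem 1(1). Likewise $E_0^2\le0$. From $LE_0=LE=0$ we get $AE_0=-EE_0$ and $AE=-E^2$. Hence

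$$-E_1^2+2AE_0=-E^2-E_0^2\ge AE\ge A_1E .$$

Using Theorem 1(1) once more,

$$2\,\mathrm{jump}(\ell)\ge A_1(A_2+E)=A_1L-A_1^2\ge d_1-d_1^2/d=d_1d_2/d . \qquad\square$$

Next we realize the jumps as the multiplicities of a curve in the dual plane. Counting Euler characteristics in a pencil is a classical device, used for dual varieties in [16] and for reducible fibres in [20]. What matters here is that the degree of the curve is only linear in $d$.

**Lemma 3** *There is a nonzero form on the dual plane, of degree at most $12(\beta+1)^2d$, whose multiplicity at every unramified line $\ell$ is $\mathrm{jump}(\ell)$.*

*Proof.* The function $\mathrm{jump}$ is constructible [19]. Thus there are irreducible curves $D_i$ in the dual plane and integers $m_i$ such that, apart from finitely many points, it equals $m_i$ on $D_i$ and 0 elsewhere. Only finitely many lines are ramified, so $m_i\ge0$ by Lemma 2. Let $D=\sum m_iD_i$.

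Fix an unramified line $\ell_0$ and a general point $o\in\ell_0$. Consider the set of pairs $(P,\ell)$ with $P\in Y$ and $o,\pi(P)\in\ell$. Its projection to $Y$ is bijective, except over the $d$ points of $\pi^{-1}(o)$, where the fibre is $\mathbb{P}^1$. Its Euler characteristic is therefore $\chi(Y)+d$. Computing the same number from the projection to $\ell$ gives

$$\sum_{\ell\ni o}\mathrm{jump}(\ell)=\kappa,\qquad\text{where }\kappa=\chi(Y)+d-2\chi_0 .$$

In the dual plane, the lines through $o$ form a general line through the point $\ell_0$. Away from $\ell_0$, it avoids the finitely many exceptional points and meets each $D_i$ transversally. Therefore

$$\kappa=\mathrm{jump}(\ell_0)+\deg D-\mathrm{mult}_{\ell_0}D .$$

Taking $\ell_0$ general shows that $\deg D=\kappa$. It follows that $\mathrm{mult}_{\ell_0}D=\mathrm{jump}(\ell_0)$ for every unramified $\ell_0$.

It remains to bound $\kappa$. An irreducible curve with $K\Gamma<0$ has $L\Gamma\ge1$. By Theorem 1(3), $K+3L$ is then nonnegative on the cone of curves. So $(K+3L)^2\ge0$, that is,

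$$-K^2\le(6\beta-9)d .$$

Let $C$ be the preimage of a general line. Restriction to $C$ gives

$$h^0(K-jL)\le h^0(K-(j+1)L)+h^0\big(C,(K-jL)|_C\big).$$

We have $(K-jL)L=(\beta-3-j)d$, so $h^0(K-jL)=0$ for $j>\beta-3$. There are at most $\beta$ other integers $j\ge0$, and for each of them the last term is at most $(\beta-3)d+1\le\beta d$. Hence $h^0(K)\le\beta^2d$. Theorem 1(2) now gives

$$\kappa\le12+(12\beta^2+8\beta-12)d\le12(\beta+1)^2d . \qquad\square$$

### 3.2 The Hyperplanes $H_\sigma$

Suppose that $y_0,\ldots,y_N$, with $N\ge1$, are among the coordinates $z_1,\ldots,z_M$. For $\sigma\in\{-1,1\}^N$, let $H_\sigma$ be the hyperplane $y_0+\sum_{i=1}^N\sigma_iy_i=0$.

**Theorem 4** *If every $H_\sigma$ is balanced in a finite extension $F$ of $\mathbb{C}(z)$, then*

$$48r\,(\beta(F)+1)^2\ge2^{\lfloor N/2\rfloor} .$$

*Proof.* Let $d$ be the degree of $F$, and put $\kappa=\lfloor12(\beta(F)+1)^2d\rfloor$ and $\nu=\lceil d/(4r)\rceil$.

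Embed $\mathbb{P}^2$ in $\mathbb{P}^M$ by a general linear map. The normalized preimage of this plane is a cover with the same degree and ramification rate as $F$. The $y_i$ pull back to a general tuple of linear forms $\lambda_0,\ldots,\lambda_N\in\mathbb{C}^3$, and $H_\sigma$ pulls back to the line given by $\lambda_\sigma=\lambda_0+\sum\sigma_i\lambda_i$. This is a general line in $H_\sigma$, so it is balanced. By Lemmas 2 and 3, some nonzero form of degree at most $\kappa$ on $\mathbb{C}^3$ vanishes to order at least $\nu$ at every $\lambda_\sigma$. After multiplying by a power of a linear form, we may take its degree to be exactly $\kappa$.

The existence of such a form says that a matrix with entries polynomial in $\lambda_0,\ldots,\lambda_N$ has a nonzero kernel. This is a closed condition. It holds for general tuples, so it holds for all tuples. With $N'=\lfloor N/2\rfloor$, choose

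$$\lambda_0=(0,0,1),\qquad\lambda_i=(2^i,0,0),\qquad\lambda_{N'+i}=(0,2^i,0)\qquad(1\le i\le N'),$$

and $\lambda_N=0$ if $N$ is odd. Setting the third variable to 1 gives a nonzero bivariate polynomial of degree at most $\kappa$ that vanishes to order at least $\nu$ on a $2^{N'}\times2^{N'}$ grid.

We finish with a case of the multiplicity Schwartz-Zippel lemma [10]. Let $u$ be the least multiplicity with which a vertical grid line divides the polynomial, and divide by the $u$th power of every vertical grid line. On one of these lines the quotient is not identically zero, and it vanishes to order at least $\nu-u$ at $2^{N'}$ points. Hence $\kappa\ge u2^{N'}+(\nu-u)2^{N'}=\nu2^{N'}$. The factor $d$ cancels, and the theorem follows. $\square$

## 4 A Family of Hard Instances

Our instances are unions of small gadgets. In each gadget the horizontal pulls of the points cancel at a common location $(\xi_1,0)$. They also cancel at $r-1$ other locations, provided that the distances to those locations are given suitable signs. Algebraically, the $r$ locations are indistinguishable.

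### 4.1 The Gadgets

We need the following fact. Larsen, Shalev and Tiep [12] use the same phenomenon for word maps.

**Lemma 5** *Let $f':W'\to\mathbb{C}^k$ and $f'':W''\to\mathbb{C}^k$ be dominant maps from smooth irreducible varieties. Then $f'+f'':W'\times W''\to\mathbb{C}^k$ is primitive.*

*Proof.* For a dominant map $f$ from a smooth irreducible variety, let $X(f)$ be the normalization of $\mathbb{C}^k$ in the algebraic closure of $\mathbb{C}(f)$ in the function field of the source. This is the largest irreducible normal finite cover through which $f$ factors.

For each $w''\in W''$, the map $f'+f''(w'')$ on $W'$ factors through $X(f'+f'')$. So the branch divisor of $X(f'+f'')$, translated by $-f''(w'')$, lies in the branch divisor of $X(f')$. The translation vectors are dense in $\mathbb{C}^k$, so the first divisor is empty. By purity of the branch locus, $X(f'+f'')$ is an unramified cover of $\mathbb{C}^k$, and hence has degree 1. $\square$

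Let $\xi\in\mathbb{C}^r$ have distinct coordinates. A *marked point* over $\xi$ is a tuple $(a,b,h_1,\ldots,h_r)$ with

$$h_j^2=(a-\xi_j)^2+b^2\ne0\qquad(1\le j\le r).$$

No nonempty product of these radicands is a square, so the marked points form a smooth irreducible surface $U_\xi$. Put $\phi_j=(a-\xi_j)/h_j$ and $\psi_j=b/h_j$. We define a vector $\Phi$ of $k$ functions and one further function $\eta$, depending on the problem.

- For Side, $k=r$, $\Phi=(\phi_1,\ldots,\phi_r)$ and $\eta=\psi_1$.
- For Cost, $k=2r$, $\Phi=(\phi_1,\ldots,\phi_r,\psi_1,\ldots,\psi_r)$ and $\eta=h_1$.

On a tuple of marked points, $\Phi$ and $\eta$ denote the sums over its members.

The constant 1, the entries of $\Phi$, and $\eta$ are linearly independent on $U_\xi$. Indeed, changing the signs of the $h_j$ separates a relation according to $j$, and the polynomials $a-\xi_j$, $b$ and $(a-\xi_j)^2+b^2$ are independent. Hence the images of the differentials of $(\Phi,\eta)$ at the points of $U_\xi$ together span $\mathbb{C}^{k+1}$. It follows that $(\Phi,\eta):U_\xi^{k+1}\to\mathbb{C}^{k+1}$ is a submersion on a dense open set. We call the tuples in this set *regular*.

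Fix $m\ge k+1$. Let $W$ be the smooth irreducible variety whose points consist of $\xi$ and $4m$ marked points over $\xi$. By Lemma 5, $(\Phi,\eta)$ is primitive on $U_\xi^{4m}$ for each $\xi$. Having an irreducible fibre is a constructible condition, so $(\xi,\Phi,\eta)$ is primitive on $W$, and hence so is $(\xi,\Phi)$. Let $W^\circ$ be the dense open set on which $(\xi,\Phi)$ is a submersion. A *gadget* is a point of

$$V=\{(w',w'')\in W^\circ\times W^\circ:\ \xi(w')=\xi(w''),\ \Phi(w')+\Phi(w'')=0\}.$$

It has $8m$ marked points, and its *value* is $y=\eta(w')+\eta(w'')$.

The map $(\xi,\Phi(w'))$ on $V$ is a submersion whose general fibre is a product of two irreducible varieties. Thus $V$ is smooth and irreducible. The general fibre of $(\xi,\Phi(w'),\eta(w'),\eta(w''))$ is also such a product. Composing with linear maps shows that $(\xi,y)$ and $\xi$ are primitive on $V$.

We will need one real gadget. Fix a real $\xi$. Choose $m$ real marked points $p$ with $b\ne0$ and all $h_j>0$. Let $p^\star$ be the reflection of $p$ through the point $(\xi_1,0)$, again marked with positive $h_j$. After a small perturbation, both the points $p$ and the points $p^\star$ contain a regular tuple. Now add a copy of each of these $2m$ marked points with $h_2,\ldots,h_r$ negated, and call the result $w^0$.

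The reflection cancels $\phi_1$ and $\psi_1$, and the copies cancel the other $\phi_j$ and $\psi_j$. So $(w^0,w^0)$ is a real gadget. All its $h_1$ are positive, it contains eight disjoint regular tuples, and for Side its value is 0.

### 4.2 Assembling the Gadgets

Let $n$ be divisible by 8, put $N=\lfloor n/(8k+8)\rfloor-1$, and assume $N\ge1$. Take gadget varieties $V_1,\ldots,V_N$ with $m=k+1$. Take one more, $V_0$, with $k+1\le m\le2k+1$, so that there are $n$ marked points in all.

Let $\mathcal{V}$ consist of one gadget from each $V_i$, all over the same $\xi$. Since $\xi$ is a primitive submersion on each $V_i$, the variety $\mathcal{V}$ is smooth and irreducible. Let $F_0=\mathbb{C}(\mathcal{V})$.

The real gadgets above give a point $v^0\in\mathcal{V}$. Let $\tau$ be the sum of their values. Write $y_i$ for the value of gadget $i$, except that we subtract $\tau$ from $y_0$. A real point of $\mathcal{V}$ gives an instance of our problem: the points are the $n$ pairs $(a,b)$, and for Cost the threshold is the constant $t=\tau$.

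For each $i$, complete $(\xi,y_i)$ to a transcendence basis of $\mathbb{C}(V_i)$ with a list $u_i$ of coordinates $a$ and $b$ from that gadget. Then $F_0$ is a finite extension of $\mathbb{C}(z)$, where

$$z=(z_1,\ldots,z_M)=(\xi,y_0,u_0,\ldots,y_N,u_N).$$

Put $\bar y=y_0+\cdots+y_N$, and let $H$ be the hyperplane $\bar y=0$.

**Lemma 6** *The family has the following properties.*

1. *$H$ is inert in $F_0$.*
2. *Over some ball $B\subset\mathbb{R}^M$ centred on $H$, the map $z$ has a real analytic section into the real points of $\mathcal{V}$. The instances with $\bar y>0$ all have one answer, and those with $\bar y<0$ all have the other. On a dense subset of $B$, no three of the points are collinear and no four are cocircular.*
3. *A group $G$ of $\mathbb{C}$-automorphisms of $F_0$ fixes all the inputs. For each $\sigma$, some $\gamma_\sigma\in G$ sends $y_i$ to $\sigma_iy_i$ for $1\le i\le N$ and fixes the other coordinates of $z$. Every homomorphism from $G$ to an abelian group, or to the symmetric group $S_{r-1}$, is trivial.*
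4. *For some $c$ with $1\le c\le n2^{O(r^2)}$, we have $\beta(F_0)\le c$, and the sum $\Theta$ of the pole divisors of the inputs on $C_{F_0}$ has degree at most $c\,[F_0:\mathbb{C}(z)]$.*

*Proof.* (1) There are nonzero polynomials $g_i(\xi,y_i,u_i)$ such that $V_i$ is a finite unramified cover over the set $g_i\ne0$. Then $\mathcal{V}$ is a finite unramified cover, equal to $X_{F_0}$, over the set $\Omega$ where no $g_i$ vanishes. Since $N\ge1$, $H$ meets $\Omega$.

The part of $\mathcal{V}$ over $H\cap\Omega$ maps submersively to the hyperplane $\bar y=0$ in the space with coordinates $(\xi,y_0,\ldots,y_N)$. At a general point of that hyperplane each pair $(\xi,y_i)$ is general, so the fibre is a product of irreducible varieties. Hence this part of $\mathcal{V}$ is irreducible.

(2) The regular tuples make $(\xi,y_i)$ a submersion on each $V_i$ at our real gadget. So near $v^0$, the real points of $\mathcal{V}$ with $\bar y=0$ form a manifold that maps submersively to the real points of each $V_i$; a change in $y_i$ can be cancelled in another gadget. The real points near a smooth real point are Zariski dense in $V_i$. We can therefore find a real point close to $v^0$ at which $\bar y=0$ and no $g_i$ vanishes. There $z$ is a real analytic chart, and we take $B$ to be a small ball in it.

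On $B$ each $h_1$ is the true distance to $q_0=(\xi_1,0)$. For Cost, the equations $\Phi=0$ give $\nabla\mathrm{w}(q_0)=0$. By convexity, $\min\mathrm{w}=\mathrm{w}(q_0)=t+\bar y$.

For Side, they give $\nabla\mathrm{w}(q_0)=(0,-\bar y)$. If $\bar y>0$, then $q_0$ is not a minimizer, and by convexity $\mathrm{w}(q)\ge\mathrm{w}(q_0)$ for all $q$ on or below the axis. So every minimizer lies above the axis. Symmetrically, if $\bar y<0$ then every minimizer lies below it.

Finally, any four of the points can be moved freely in $\mathcal{V}$ near $v^0$, because each gadget has a regular tuple that avoids them and can restore $\Phi=0$. So collinearity and cocircularity define proper subvarieties of $\mathcal{V}$, which are nowhere dense in $B$.

(3) Let $J$ be the group of vectors $\epsilon\in\{-1,1\}^r$ with product 1, and let $G=J^{N+1}\rtimes A_r$. The alternating group $A_r$ permutes the indices $j$ of the $\xi_j$ and of all the $h_j$. An element $\epsilon$ of the $i$th copy of $J$ multiplies every $h_j$ in gadget $i$ by $\epsilon_j$. These maps only permute and negate the entries of $\Phi$, so they preserve $\mathcal{V}$. They fix every $a$ and $b$. The element $\gamma_\sigma$ negates $h_1$ and $h_2$ in the gadgets with $\sigma_i=-1$.

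The group $A_r$ is simple, nonabelian and larger than $S_{r-1}$. It therefore lies in the kernel of any homomorphism of the stated kind. The kernel then contains the commutators $\epsilon\cdot\alpha(\epsilon)$ with $\epsilon\in J$ and $\alpha\in A_r$. These include every vector with exactly two entries $-1$, so they generate each copy of $J$.

(4) Regard $y_i$ as an extra coordinate on $V_i$. The closure of $V_i$ is then a component of the zero set of $8mr$ quadrics and $k+1$ polynomials of degree at most $8m+1$. By Bézout's inequality its degree is at most some $D=2^{O(r^2)}$. Linear projections do not increase degree, so each coordinate of $V_i$ has a minimal polynomial over $\mathbb{C}(z)$ of total degree at most $D$, after clearing denominators.

The field $F_0$ is generated by $O(nr)$ such coordinates. It is unramified away from the hyperplane at infinity and the zeros of the leading coefficients and discriminants of these polynomials. A general line thus contains $O(nrD^2)$ branch points, and each contributes less than 1 to $\beta(F_0)$.

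If an input $x$ is nonconstant on $C_{F_0}$, then the parameter of the line has degree at most $D$ over $\mathbb{C}(x)$. So $x$ has at most $D\,[F_0:\mathbb{C}(z)]$ poles, counted with multiplicity. Summing over the inputs completes the proof. $\square$

## 5 The Lower Bound

We now show that predicates of small complexity cannot detect $H$. Let $\Lambda\ge1$ satisfy

$$48r\,(1+c+2cr\Lambda^2)^2<2^{\lfloor N/2\rfloor} . \tag{2}$$

In this section a *ball* is an open ball contained in $B$ and centred on $H$. To *shrink* a ball is to replace it by a ball inside it. Through the section in Lemma 6(2), we regard $F_0$ as a subfield of the field of quotients of complex-valued real analytic functions on the current ball.

**Lemma 7** *For any predicate of complexity at most $\Lambda$, every ball can be shrunk to one on which the outcome of the predicate is constant.*

*Proof.* We process the roots in order. After $i$ of them, $\rho_1,\ldots,\rho_i$ will be analytic on the current ball, and the field $F_i=F_0(\rho_1,\ldots,\rho_i)$ will satisfy three conditions.

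- (a) The action of $G$ extends to $F_i$ and fixes $\rho_1,\ldots,\rho_i$.
- (b) $\beta(F_i)\le c+2cr\Lambda i$.
- (c) $H$ is inert in $F_i$.

Lemma 6 gives these for $i=0$. Let $d_i=[F_i:\mathbb{C}(z)]$. We also write $\Theta$ for its pullback to $C_{F_i}$, which has degree at most $cd_i$.

At any point of a curve, a zero of (1) has pole order at most the maximum over $l$ of the pole order of $P_l$ divided by $l$. By induction, a polynomial of degree $\Delta$ in the inputs and roots has its poles bounded by $\Delta\Theta$.

*Polynomials of small degree.* Let $f$ be a polynomial of degree at most $r^2\Lambda$ in the inputs and $\rho_1,\ldots,\rho_i$. We claim that

$$\text{after shrinking, } f \text{ is identically zero or nowhere zero.} \tag{3}$$

Otherwise $f\ne0$ in $F_i$, but $f$ vanishes wherever $H$ meets the ball. The order of vanishing along that set is a valuation of $F_i$ extending the valuation of $H$, and by (c) it is the only one. So $f$ vanishes along the whole preimage of $H$ in $X_{F_i}$.

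By (a), $f$ is fixed by every $\gamma_\sigma$. Thus every $H_\sigma$ is inert, and $f$ vanishes along its whole preimage. Hence $f$ has at least $2^Nd_i$ zeros on $C_{F_i}$. It has at most $cr^2\Lambda d_i$ poles, so $2^N\le cr^2\Lambda$. This contradicts (2) and proves (3).

*The next root.* Let $p(Z)$ be the polynomial (1) that defines $\rho=\rho_{i+1}$. If $p$ is a binomial, its number of distinct complex zeros depends only on whether $P_e$ vanishes. If $e<r$, this number is the rank of the $e\times e$ Hankel matrix of the power sums of its zeros. The minors of that matrix are polynomials of degree at most $e(e-1)\deg\rho\le r^2\Lambda$. In both cases, (3) lets us shrink the ball so that the number of distinct zeros is constant.

The zeros are then analytic functions on the ball, no two of which ever agree. Complex conjugation permutes these functions, so each is real everywhere or nowhere. Thus $\rho$ is either undefined on the whole ball, and we are done, or it is one of these analytic functions. Let $\mu$ be its minimal polynomial over $F_i$, of degree $e'$. It is a factor of $p$. If $e'=1$, then $F_{i+1}=F_i$ and only (a) needs checking.

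*Condition (a).* The group $G$ fixes $p$. If $e<r$, then $G$ permutes the at most $r-1$ monic irreducible factors of $p$. By Lemma 6(3) it fixes each of them.

If $p$ is a binomial with $P_e=0$, then $\mu=Z$. If $p$ is any other binomial, then $\mu=Z^{e'}-g$ with $g^{e/e'}=-P_e$, since $F_i$ contains all roots of unity. The map $\gamma\mapsto\gamma(g)/g$ is a homomorphism from $G$ to the roots of unity, and it is trivial by Lemma 6(3).

In every case $G$ fixes $\mu$. So it acts on $F_{i+1}=F_i[Z]/(\mu)$ and fixes $\rho$.

*Condition (b).* We bound the ramification of $C_{F_{i+1}}$ over $C_{F_i}$. The nonzero function $\mu'(\rho)$ is a product of $e'-1$ differences of zeros of $p$. For both kinds of root $(e'-1)\deg\rho\le r\Lambda$, so $\mu'(\rho)$ has at most $cr\Lambda d_{i+1}$ poles, and equally many zeros.

At a point outside $\Theta$, the root $\rho$ is integral, so the different divides $\mu'(\rho)$. The relative ramification index minus one is therefore at most the order of $\mu'(\rho)$. At a point of $\Theta$, the relative index is at most the coefficient of that point in $\Theta$. The total is at most $(r\Lambda+1)cd_{i+1}$. Ramification divisors add in towers, so

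$$\beta(F_{i+1})\le\beta(F_i)+2cr\Lambda .$$

*Condition (c).* The coefficients of $\mu$ are analytic on the ball, and its discriminant is nowhere zero. So for the unique valuation of $F_i$ over $H$, the coefficients are integral and the discriminant is a unit. Therefore $H$ is unramified in $F_{i+1}$. The components over it correspond, with proportional degrees, to the irreducible factors of $\mu$ over the residue field.

Suppose that there is more than one factor. If $e<r$, each factor has at least a $1/r$ share of the degree. If $\mu$ is a binomial, the factors have equal degrees and can be divided into two groups with at least a $1/3$ share each. Either way $H$ is balanced in $F_{i+1}$.

The automorphisms $\gamma_\sigma$ of $F_{i+1}$ then show that every $H_\sigma$ is balanced. But $i+1\le\Lambda$, so (b) gives $\beta(F_{i+1})\le c+2cr\Lambda^2$. Theorem 4 now contradicts (2). Hence $H$ is inert in $F_{i+1}$.

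This completes the induction. Applying (3) to the final polynomial $P$ makes its sign constant. $\square$

Given finitely many predicates of complexity at most $\Lambda$, we apply Lemma 7 to each in turn. All their outcomes are constant on the last ball. That ball meets both sides of $H$, so by Lemma 6(2) it contains instances with different answers.

It remains to choose $\Lambda$. Since $k\le2r$ and $r\ge5$, the right side of (2) is at least $2^{n/(36r)-2}$. For $\Lambda=2^{n/(150r)}$, the left side is at most $2^{n/(37r)+O(r^2+\log n)}$. If $r\le n^{1/4}$, then $r^2+\log n=o(n/r)$, and (2) holds for large $n$. We have proved our main result.

**Theorem 8** *Let $n$ be sufficiently large and divisible by 8, and let $5\le r\le n^{1/4}$. For each of Side and Cost, and every finite set of predicates of complexity at most $2^{n/(150r)}$, there are two instances with $n$ points and different answers on which all the predicates have the same outcomes. In both instances, no three points are collinear and no four are cocircular.*

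For fixed $r$ the bound is optimal up to the constant in the exponent. A point $q$ minimizes $\mathrm{w}$ exactly when there are numbers $h_i\ge0$ and vectors $v_i$ with

$$h_i^2=\|q-p_i\|^2,\qquad h_iv_i=q-p_i,\qquad\|v_i\|^2\le1,\qquad\sum_iv_i=0 .$$

So both problems are expressed by quadratic conditions on $O(n)$ existentially quantified variables. Eliminating one such block gives finitely many polynomials of degree $2^{O(n)}$ in the inputs, whose signs decide the problem [4, Chapter 14].

## 6 Applications

In this section $r$ is fixed and $n$ is divisible by 8. The *basic operations* are $+$, $-$, $\times$, $/$, real radicals of any index, and taking the $j$th largest real zero of a monic polynomial of degree less than $r$. Arbitrary real constants are allowed.

### 6.1 Closed-Form Criteria

A *closed-form criterion* is a Boolean combination of sign conditions on formulas built with the basic operations. Its length is its number of symbols, where a constant or a radical sign counts as one symbol.

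We translate a formula of length $\ell$ into predicates. Working upward from the leaves, we write each subformula as $P/Q$ with $Q>0$, where $P$ and $Q$ are polynomials in the inputs and roots.

- Arithmetic follows the usual rules for fractions. At a division we split into cases according to the sign of the divisor's numerator.
- The $e$th root of $P/Q$ is $P^{1/e}/Q^{1/e}$.
- For a zero $\zeta$ of a monic polynomial with coefficients $P_l/Q_l$, put $Q=\prod_lQ_l$. Then $Q\zeta$ is the corresponding zero of the monic polynomial with coefficients $P_lQ^l/Q_l$.

By induction, $P$ and $Q$ have degree at most the length of the subformula. At most $2\ell$ roots are used, and the coefficients that define them have degree at most $r\ell$. Thus finitely many predicates of complexity at most $r\ell$ determine whether the formula is defined and what its sign is. Theorem 8 gives the following.

**Theorem 9** *Every closed-form criterion for Side or Cost on $n$ points has length $2^{\Omega(n)}$.*

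### 6.2 Sequential and Parallel Algorithms

Consider a real RAM with the basic operations, in which real numbers affect control and addressing only through sign tests. In particular there is no floor function. If it runs for at most $T$ steps on $n$ points, then it has finitely many computation paths.

Along each path, the translation above writes the registers as quotients of polynomials in the inputs and at most $2T$ roots. We say that the algorithm has *degree* at most $\Delta$ if these polynomials, and those defining the roots, can be chosen to have degree at most $\Delta$. Any cancellation is permitted. Each test is then a predicate of complexity at most $\max(2T,\Delta)$.

Now let any finite number of such processors work in parallel for $T$ steps. Each operation has fewer than $r$ operands, so along each path every register holds the value of a formula of length at most $r^{T+1}$. The tests therefore reduce to predicates of complexity at most $r^{T+2}$, with no assumption on degree.

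Coin tosses do not help in either case. We apply Theorem 8 to the predicates used for all outcomes of the coins together, and the two instances then produce the same distribution of outputs.

**Theorem 10** *Consider an algorithm with the basic operations that solves Side or Cost for all real inputs, deterministically or with error probability below $1/2$. If it is sequential, with worst-case time $T$ and degree $\Delta$, then $T+\Delta=2^{\Omega(n)}$. If it is parallel, with any finite number of processors and any degree, then its worst-case time is $\Omega(n)$.*

In contrast, evaluating $\mathrm{w}(q)$, or finding the input point that minimizes $\mathrm{w}$, takes $O(\log n)$ parallel time in this model.

### 6.3 Constrained Facility Location and Higher Dimensions

In our instances of Cost, the Fermat-Weber point lies on the $x$-axis. The bounds for Cost therefore also hold when the facility is constrained to a given line, although this is a convex problem in one variable. All the bounds extend to $\mathbb{R}^d$ for $d\ge2$, by placing the points in a plane.

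## 7 Conclusions

We have shown that exact decisions about the planar Fermat-Weber point require predicates of exponential complexity, even with radicals and roots of bounded-degree polynomials. In particular, the side test that drives the prune-and-search algorithm of [6] has no Euclidean counterpart with both polynomial time and polynomial degree.

Three questions remain open. Repeated squaring reaches exponential degree in linear time, and we do not know whether it can be used to solve Side in polynomial sequential time. Our instances lie on a proper subvariety, so we do not exclude a short criterion that is correct only for almost all inputs. Finally, we do not know whether exponentials and logarithms would help.
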